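# Numbers of Proxy Values Needed for "Probabilities of Causation" in Case–Control Studies: Generic Identification and Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of causation attribute an observed outcome to an exposure. Shingaki et al. [2026] identified them from case–control data using one binary and one ternary proxy, although the latent potential outcome type takes four values. This paper asks what law lies behind the numbers two and three.

Let the exposure be binary and the outcome take $k$ values. Let the proxies $Z$ and $W$ take $n$ and $d$ values, with $W$ independent of the exposure and $Z$ given the type. We show that generic identification is governed by the sign of

$$(2\min\{n,k\}-k)(d-k)-k(k-1).$$

If it is positive, all type probabilities given exposure and outcome are identified. If it is negative, none of the nontrivial ones is. If it is zero, there are finitely many solutions, and exactly one at either end of the curve.

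When $Z$ is an instrument, $d=k$ and $n=k+2$ generically identify the outcome distribution and the joint distribution of the potential outcomes, whereas no instrument suffices when $d<k$. In particular, a binary outcome needs only a binary proxy, and the instrument must then have at least four values. An asymptotically normal estimator is given for the identified two-proxy cases.

## 1 INTRODUCTION

A case–control study samples subjects according to their outcome and then records their exposure. Cases are often divided by subtype or severity, so that there are more than two outcome groups. One may then ask how likely it is that an exposed subject with severe disease would have had mild disease, or none, without exposure.

Such probabilities of causation are in general only bounded [Tian and Pearl, 2000, Pearl, 2009]. One route to identification excludes some potential outcome types [Zhang et al., 2025, Hashimoto et al., 2026]. Koch and Imai [2026] characterized the exclusions that suffice under unconfoundedness, and Sui et al. [2026] used monotonicity under case–control sampling. A second route assumes unconfoundedness and a variable that is independent of one potential outcome given the other [Wu and Mao, 2025, Shahn and Madigan, 2025]. A third uses proxies of the type [Shingaki and Kuroki, 2021, 2023, Kawakami et al., 2023]. Shingaki et al. [2026] carried the third route to confounded case–control studies with a binary outcome.

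The usual rank conditions require each proxy to have as many values as the latent variable [Kuroki and Pearl, 2014, Miao et al., 2018]. For $k$ outcome groups, this means $k^2$ values each. Shingaki et al. [2026] need only two and three values for four types. However, their result does not say how far this saving extends, or whether one proxy can make up for the other.

This paper determines the trade-off for a binary exposure and generic distributions in their model, leaving open only uniqueness at intermediate points of the boundary curve. With a $k$-valued $Z$, the proxy $W$ needs $2k-1$ values, by an extension of their argument. The main finding concerns $k/2<n<k$. In this range $Z$ cannot separate even the $k$ types compatible with one exposure–outcome pair, yet identification holds beyond an explicit hyperbola. We also show that an instrument lowers the smallest usable $d$ from $2k-1$ to $k$.

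Geometrically, the two-proxy model is a pinned subspace-incidence system. Sitharam et al. [2016] studied the local rigidity of such systems through counts of the kind that appears in Lemma 1. Identification requires global uniqueness, and we do not use their results. Our passage from local to global uniqueness adapts the tangent-space method of rigidity theory and tensor decomposition [Connelly, 2005, Chiantini and Ottaviani, 2012]. All proofs are in the Supplementary Material.

## 2 PRELIMINARIES

Let $X\in\{x_0,x_1\}$ be the exposure and $Y\in\{y_0,\dots,y_{k-1}\}$ the outcome, with $k\ge2$. We assume consistency, $Y=Y_X$. The potential outcome type $U$ takes the value $u=(i,j)$ when $Y_{x_0}=y_i$ and $Y_{x_1}=y_j$.

The types form a $k\times k$ grid. The observation $(x_0,y_i)$ places a subject in row $R_i$, and $(x_1,y_j)$ places the subject in column $C_j$. We call these $2k$ rows and columns *cells* and identify each with its pair $(x,y)$.

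Our targets are $p(u\mid x,y)$ for $u$ in the cell $(x,y)$ and, with an instrument, $p(u)$. For $k=2$ and $u=(0,1)$, they include the probabilities of necessity, of sufficiency, and of both:

$$\mathrm{PN}=p(u\mid x_1,y_1),\qquad \mathrm{PS}=p(u\mid x_0,y_0),\qquad \mathrm{PNS}=p(u).$$

The covariates $Z$ and $W$ take $n$ and $d$ values. A quantity is *identified* at a distribution if every distribution in the model that yields the same data gives it the same value. As in Allman et al. [2009], a statement holds *generically* if it holds for all positive parameters outside the zero set of a nonzero polynomial. Only the true distribution is required to be generic; competing distributions are unrestricted within the model.

## 3 IDENTIFICATION

### 3.1 TWO PROXY COVARIATES

We use the first two conditions of Shingaki et al. [2026], with arbitrary $k$, $n$ and $d$.

**Condition 1** *For every $y$, $p(y)>0$ and $p(x,z,w\mid y)$ is available.*

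**Condition 2** *$W$ is conditionally independent of $(X,Z)$ given $U$.*

The joint distribution of $(U,X,Z)$ is unrestricted. Their further requirement, that $Y$ and $Z$ be independent given $(X,U)$, holds automatically because $(X,U)$ determines $Y$.

Let $v_u=(p(w\mid u))_w\in\mathbb R^d$. For a cell $c=(x,y)$ containing $u$, let $a_{u,c}=(p(u,x,z))_z\in\mathbb R^n$. Stack these into $a_u\in\mathbb R^{2kn}$, with zeros in the other cells. The matrices $M_c=(p(x,y,z,w))_{w,z}$, placed side by side, form

$$M=\Phi(\theta)=\sum_u v_ua_u^\top,\qquad \theta=(v_u,a_u)_u. \tag{1}$$

We regard $\Phi$ as a polynomial map on the affine space defined by $\mathbf 1^\top v_u=1$ and the zero pattern of the $a_u$.

Reweighting a distribution by a positive function of $Y$ preserves Condition 2, the data, and $p(u\mid x,y)$. Any competitor can therefore be given the true $p(y)$. Thus identifying $p(u\mid x,y)$ from case–control data is equivalent to identifying it from $M$.

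Put $\nu=\min\{n,k\}$ and

$$\Delta=(2\nu-k)(d-k)-k(k-1)=2\nu(d-k)-k(d-1). \tag{2}$$

The first step settles local identification.

**Lemma 1** *The derivative of $\Phi$ is generically injective if and only if $\Delta\ge0$.*

Let $T$ be the image of this derivative, and let $\mathcal A=\operatorname{span}\{a_u\}$. The second step shows that $T$ determines $\mathcal A$.

**Lemma 2** *If $\Delta>0$ and $k+2\le 2n<2k$, then generically*

$$\{a:\ \mathbb R^d\otimes a\subset T\}=\mathcal A .$$

Generically, all solutions of (1) share the same $T$, and the zero pattern recovers each $a_u$ from $\mathcal A$. This leads to the main result.

**Theorem 1** *Under Conditions 1 and 2, the following statements hold generically.*

*(i) If $\Delta<0$, then for every cell $(x,y)$ and every type $u$ in it, the values of $p(u\mid x,y)$ compatible with the data include an interval of positive length.*

*(ii) If $\Delta=0$, the data determine all $p(u\mid x,y)$ up to finitely many possibilities. They are identified if, in addition, $n\ge k$ or $2n=k+1$.*

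*(iii) If $\Delta>0$, all $p(u\mid x,y)$ are identified.*

*In the identified cases, $p(w\mid u)$ and $p(u,x,z\mid y)$ are also identified.*

Hence $Z$ must have more than $k/2$ values, however rich $W$ is, and values beyond $k$ do not lower the requirement on $W$. Between these limits the threshold is

$$d=k+\frac{k(k-1)}{2n-k}.$$

Table 1 lists small cases. The entry $k=n=2$ is the setting of Shingaki et al. [2026], whose numbers are therefore minimal for two proxies.

**Table 1:** Smallest $d$ giving generic identification. A dash means that no $d$ suffices. An asterisk means that the stated $d$ gives finitely many solutions and $d+1$ gives a unique one.

| | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n=6$ | $n=7$ |
|---|---|---|---|---|---|---|
| $k=2$ | 3 | 3 | 3 | 3 | 3 | 3 |
| $k=3$ | 9 | 5 | 5 | 5 | 5 | 5 |
| $k=4$ | – | 10* | 7 | 7 | 7 | 7 |
| $k=5$ | – | 25 | 12 | 9 | 9 | 9 |
| $k=6$ | – | – | 21* | 14 | 11 | 11 |
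| $k=7$ | – | – | 49 | 21* | 16 | 13 |

### 3.2 ONE PROXY COVARIATE AND ONE INSTRUMENTAL VARIABLE

We now take $Z$ to be an instrument.

**Condition 3** *$Z$ is independent of $U$.*

Conditions 2 and 3 make $Z$ and $W$ independent in the population. Shingaki et al. [2026] used this to recover the prevalence of a binary outcome; see also Evans and Didelez [2015]. The same idea works for $k$ groups.

**Lemma 3** *Under Conditions 1–3, if $d\ge k$ and $n\ge3$, then $p(y)$ is generically identified.*

The instrument also links the two cells of each type: whatever mass it removes from the row, it adds to the column. Contrasts between instrument values thus give the row and column sums of a $k\times k$ array of rank-one matrices. These sums can determine the array even when $d<2k-1$.

**Theorem 2** *Under Conditions 1–3, statements (i)–(iii) hold generically.*

*(i) If $d<k$ or $d\{(2k-1)n+1\}<k^2(d+n)$, then no $p(u)$ is identified, even when $p(y)$ is known. The second inequality holds in particular when $d=k$ and $n\le k$.*

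*(ii) If $d\ge k$ and $n=k+1$, the data determine all $p(u)$ and $p(u\mid x,y)$ up to finitely many possibilities.*

*(iii) If $d\ge k$ and $n\ge k+2$, all $p(y)$, $p(u)$ and $p(u\mid x,y)$ are identified.*

*Moreover, for $k=d=2$ and $n=3$, PN, PS and PNS are unidentified on a nonempty open set of parameters.*

For a binary outcome, a binary proxy and a four-valued instrument therefore suffice generically, without monotonicity or knowledge of the prevalence. With a binary proxy, three instrument values do not suffice.

## 4 ESTIMATION

Suppose that the outcome groups are sampled independently, with total size $N$ and group fractions tending to positive limits. Let $\vartheta$ collect the probabilities $p(w\mid u)$ and $p(u,x,z\mid y)$ not forced to vanish by consistency. It ranges over a product of simplices. Let $\widehat\vartheta$ minimize

$$\sum_{x,y,z,w}\Big\{\widehat p(x,z,w\mid y)-\sum_u p(w\mid u)\,p(u,x,z\mid y)\Big\}^2, \tag{3}$$

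where $\widehat p(x,z,w\mid y)$ are the sample proportions. Substituting $\widehat\vartheta$ into $p(u\mid x,y)=p(u,x\mid y)/p(x\mid y)$ gives plug-in estimators with values in $[0,1]$.

**Proposition 1** *In the identified cases of Theorem 1, for a generic true distribution, these estimators are consistent and jointly asymptotically normal at rate $N^{-1/2}$.*

The proposition concerns a global minimizer; criterion (3) is not convex.

## 5 NUMERICAL EXAMPLE

Table 2 gives two populations satisfying Conditions 2 and 3, with $k=d=2$ and a uniformly distributed three-valued instrument. All entries are exact.

**Table 2:** Two populations. Triples refer to $z_0,z_1,z_2$.

| | Type $u$ | $p(w_1\mid u)$ | $400\,p(u,x_1\mid z)$ | $400\,p(u,x_0\mid z)$ |
|---|---|---|---|---|
| A | $(1,1)$ | 0.1 | 20, 30, 30 | 50, 40, 40 |
| | $(0,1)$ | 0.6 | 80, 70, 95 | 75, 85, 60 |
| | $(1,0)$ | 0.9 | 50, 60, 40 | 50, 40, 60 |
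| | $(0,0)$ | 0.2 | 50, 60, 55 | 25, 15, 20 |
| B | $(1,1)$ | 0.3 | 60, 70, 80 | 50, 40, 30 |
| | $(0,1)$ | 0.8 | 40, 30, 45 | 25, 35, 20 |
| | $(1,0)$ | 0.7 | 50, 60, 30 | 50, 40, 70 |
| | $(0,0)$ | 0.4 | 50, 60, 65 | 75, 65, 60 |

Both produce the observed distribution in Table 3.

**Table 3:** The common observed distribution.

| Cell | $400\,p(x,y\mid z)$ | $400\,p(x,y,w_1\mid z)$ |
|---|---|---|
| $(x_1,y_1)$ | 100, 100, 125 | 50, 45, 60 |
| $(x_1,y_0)$ | 100, 120, 95 | 55, 66, 47 |
| $(x_0,y_1)$ | 100, 80, 100 | 50, 40, 58 |
| $(x_0,y_0)$ | 100, 100, 80 | 50, 54, 40 |

However, $(\mathrm{PN},\mathrm{PS},\mathrm{PNS})$ equals $(49/65,\,11/14,\,31/80)$ in A and $(23/65,\,2/7,\,13/80)$ in B. The causal risk differences, $11/80$ and $-7/80$, even have opposite signs. Section A.6 shows that the ambiguity persists under every small perturbation of A within the model.

## 6 DISCUSSION

For a binary exposure, the numbers two and three are the first case of a hyperbolic trade-off between the proxies. Generic identification of $k^2$ types needs only of order $k$ values per proxy, and an instrument reduces the requirement on $W$ to $k$ values.

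Agreement with a parameter count is not automatic. With three exposure values and $k=n=2$, there are $12d$ equations and $8d+40$ unknowns, yet no $d$ suffices. To see this, fix a type $u$. The seven other vectors $a_f$ have only six coordinates outside the cells of $u$, so a nontrivial combination $b=\sum_f\kappa_fa_f$ vanishes there. Replacing $a_u$ by $a_u+\epsilon b$ and $v_f$ by $v_f-\epsilon\kappa_fv_u$ preserves $M$. After normalization, it multiplies $p(f\mid x,y)$ by $1-\epsilon\kappa_f$.

The results inherit Condition 2, which is strong: independence given a detailed confounder does not imply independence given the type. Estimates can also be imprecise near the exceptional set.

Two questions remain open here. One is uniqueness when $\Delta=0$ and $k+2\le2n<2k$. The other is the full trade-off for an instrument with $n\le k$.

---

# Supplementary Material

## A PROOFS

Write $V=(v_u)_u$ and $L_c=\operatorname{span}\{v_u:u\in c\}$. A competing solution is denoted by $\theta'$, with $V'$, $L'_c$ and $\mathcal A'$ defined accordingly.

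All real exceptional sets below are semialgebraic, so having measure zero is equivalent to lying in the zero set of a nonzero polynomial. The properties of $\Phi$ that we use are invariant under a common rescaling of the $a_u$, so we ignore the constraint on total mass.

We use the following consequence of generic smoothness [Hartshorne, 1977, Corollary III.10.7].

**(S)** If a polynomial map on a complex affine space has an injective derivative somewhere, then the fibre through a generic point is finite. Moreover, the derivative has the same image at every point of that fibre, namely the tangent space to the closure of the image.

### A.1 THE TWO ENDS OF THE CURVE

We first verify a rank condition of the type used in factor analysis [Anderson and Rubin, 1956].

**Claim.** *Let $2n\ge k+1$. Generically, the $a_u$ are linearly independent, and $\Phi(\theta')=\Phi(\theta)$ together with $\mathcal A'\subset\mathcal A$ implies $\theta'=\theta$.*

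Fix $u$, and let $F$ be a set of other types. If $F\cup\{u\}$ meets $\alpha$ rows and $\beta$ columns, then

$$|F|\le\alpha\beta-1=\tfrac12\{(\alpha-1)(\beta+1)+(\beta-1)(\alpha+1)\}\le n(\alpha+\beta-2).$$

The right side counts the coordinates $(c,z)$ for which $c$ meets $F$ and does not contain $u$. By Hall's theorem, the types $f\ne u$ can be matched to distinct coordinates $(c,z)$ with $f\in c$ and $u\notin c$. Hence the $a_f$ with $f\neq u$ are generically independent after the coordinates of the two cells of $u$ are deleted.

It follows that all the $a_u$ are independent, and that a vector of $\mathcal A$ supported in the cells of $u$ is a multiple of $a_u$. If $\mathcal A'\subset\mathcal A$, then $a'_u=\lambda_ua_u$. Equation (1) gives $\lambda_uv'_u=v_u$, and normalization gives $\lambda_u=1$. This proves the claim.

**The case $2n=k+1$.** Here $\Delta\ge0$ means $d\ge k^2$. Generically the $v_u$ are independent, so $M$ has row space $\mathcal A$. Thus $\mathcal A\subset\mathcal A'$. Since $\dim\mathcal A'\le k^2$, equality holds, and the claim gives $\theta'=\theta$.

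**The case $n\ge k$.** Here $\Delta\ge0$ means $d\ge2k-1$. Generically $M_c$ has rank $k$, so $L'_c=L_c$. The $2k-1$ vectors indexed by $R_i\cup C_j$ are generically independent, so $L_{R_i}\cap L_{C_j}$ is the line through $v_{ij}$. This determines $V$, and then $M_c$ determines the $a_{u,c}$.

### A.2 PROOF OF LEMMA 1

A kernel vector $(\xi_u,\dot a_u)_u$ of the derivative satisfies $\mathbf 1^\top\xi_u=0$ and $\sum_u(\xi_ua_u^\top+v_u\dot a_u^\top)=0$. If $d<k$, the vectors within a cell are dependent, and there is a nonzero solution with $\xi=0$.

If the vectors within each cell are independent, then $\xi$ determines $\dot a$. A suitable $\dot a$ exists exactly when

$$\sum_{u\in c}a_{u,c}(z)\,\xi_u\in L_c\qquad\text{for all }c,z. \tag{4}$$

Each cell imposes at most $\nu(d-k)$ independent conditions on the $k^2(d-1)$ unknowns. Hence the kernel is nonzero when $\Delta<0$.

Now let $\Delta\ge0$. In the cases of Section A.1, generic uniqueness and the constant rank theorem give injectivity. It remains to treat $k+2\le2n<2k$. Set

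$$q=\lfloor k/2\rfloor,\qquad t=n-q,\qquad s=2n-k,\qquad D=d-k.$$

Then $t\le q$, $sD\ge k(k-1)$, and $D\ge k>s$. We exhibit a point at which (4) forces each $\xi_u$ to be a multiple of $v_u$.

**Splitting into blocks.** Read indices modulo $k$. Assign $(i,j)$ to its row if $j-i\in\{1,\dots,q\}$. If $k$ is odd, assign $(i,i)$ to both its row and its column. Assign every other type to its column.

Each cell $c$ contains exactly $q$ types not assigned to it. Let their vectors $a_{u,c}$ be the first $q$ unit vectors of $\mathbb R^n$. For the types assigned to $c$, take generic vectors supported on the last $t$ coordinates. Any $t$ of these are independent.

For even $k$, a *block* consists of the types assigned to one cell. For odd $k$, it consists of the types assigned to $R_i$ or $C_i$. Different blocks use disjoint coordinates $(c,z)$, so (4) splits by block.

The desired conclusion for one block is a Zariski-open condition on $V$, provided the cells meeting the block have independent vectors. It is unaffected by rescaling the $v_u$. It therefore suffices to find, separately for each block, one unnormalized $V$ that works.

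**Even $k$.** Here $s=2t$. By symmetry, consider a block $\{(i,j):j\in J\}$ with $|J|=q$. Let $g_j\in\mathbb R^t$ be its coefficient vectors in row $i$. Its equations are

$$\xi_{ij}\in L_{C_j},\qquad \sum_{j\in J}\xi_{ij}\otimes g_j\in L_{R_i}\otimes\mathbb R^t. \tag{5}$$

Let the vectors of row $i$, together with $e_1,\dots,e_D$, be a basis of $\mathbb R^d$. List the other $q(k-1)$ types in the columns of $J$, column by column, and give them the vectors $e_1,\dots,e_D$ cyclically. No vector repeats within a column, since $D\ge k-1$. Each is used at most $t$ times, since $q(k-1)\le tD$.

After subtracting a multiple of $v_{ij}$, write $\xi_{ij}=\sum_\ell\eta_{j\ell}e_\ell$, summing over the $e_\ell$ in column $j$. The coefficient of $e_\ell$ in (5) is a relation among at most $t$ of the $g_j$. Thus all $\eta_{j\ell}$ vanish.

**Odd $k$.** Here $s=2t-1\ge3$. With $J=\{i+1,\dots,i+q\}$, the block consists of $(i,i)$ and the types $(i,j),(j,i)$ for $j\in J$. Denote its coefficient vectors by $g_*,g_j$ in row $i$ and by $h_*,h_j$ in column $i$. The equations are $\xi_{ij}\in L_{C_j}$, $\xi_{ji}\in L_{R_j}$, and

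$$\begin{aligned}
\xi_{ii}\otimes g_*+\sum_{j\in J}\xi_{ij}\otimes g_j&\in L_{R_i}\otimes\mathbb R^t,\\
\xi_{ii}\otimes h_*+\sum_{j\in J}\xi_{ji}\otimes h_j&\in L_{C_i}\otimes\mathbb R^t.
\end{aligned} \tag{6}$$

Choose a basis of $\mathbb R^d$ consisting of $v_{ii}$, the other vectors $r_1,\dots,r_{2q}$ of row $i$, the other vectors $\tilde r_1,\dots,\tilde r_{2q}$ of column $i$, and $e_{2q+1},\dots,e_D$. Put $e_\ell=r_\ell+\tilde r_\ell$ for $\ell\le2q$. Then $e_1,\dots,e_D$ is a basis modulo $L_{R_i}$, and also modulo $L_{C_i}$.

There are $3q^2$ types outside $R_i\cup C_i$ that lie in a row or column indexed by $J$. Give each a colour $\ell\in\{1,\dots,D\}$ and the corresponding vector $e_\ell$. Let $\alpha_\ell$ and $\beta_\ell$ count the occurrences of $\ell$ in the columns and rows of $J$, respectively. We construct below a colouring with these properties:

- (a) No colour repeats within one of these rows or columns.
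- (b) For $\ell\le2q$, both $\alpha_\ell$ and $\beta_\ell$ are at most $t-1$.
- (c) For $\ell>2q$, both are at most $t$, and at least one is at most $t-1$.

Expand $\xi_{ij}$ and $\xi_{ji}$ as in the even case. Write $\xi_{ii}\equiv\sum\lambda_\ell e_\ell$ modulo $L_{R_i}$ and $\xi_{ii}\equiv\sum\tilde\lambda_\ell e_\ell$ modulo $L_{C_i}$. Note that $\lambda_\ell=\tilde\lambda_\ell$ for $\ell>2q$.

The coefficients of $e_\ell$ in (6) give two relations, among $1+\alpha_\ell$ and $1+\beta_\ell$ vectors. For $\ell\le2q$, both are trivial by (b). For $\ell>2q$, one is trivial by (c), so $\lambda_\ell=\tilde\lambda_\ell=0$. The other then involves at most $t$ vectors and is also trivial. Hence each $\xi_{ij}$ and $\xi_{ji}$ is a multiple of its own $v$, and $\xi_{ii}\in L_{R_i}\cap L_{C_i}=\operatorname{span}\{v_{ii}\}$.

**Construction of the colouring.** Allow $\alpha_\ell$ to reach $t$ for $\lfloor(D-2q)/2\rfloor$ of the colours $\ell>2q$. Allow $\beta_\ell$ to reach $t$ for equally many other colours $\ell>2q$. Set all remaining limits to $t-1$. On each side, the limits sum to

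$$D(t-1)+\lfloor(D-2q)/2\rfloor=\lfloor(sD-2q)/2\rfloor\ge2q^2.$$

Also $D(t-1)\ge sD/3\ge q^2$. We may therefore choose integers $0\le\sigma_\ell\le t-1$ summing to $q^2$, and then $\alpha_\ell,\beta_\ell\ge\sigma_\ell$ within the limits, each family summing to $2q^2$.

For each colour, create $\sigma_\ell$ shared tokens, $\beta_\ell-\sigma_\ell$ row tokens, and $\alpha_\ell-\sigma_\ell$ column tokens. There are $q^2$ tokens of each kind. We apply König's theorem twice: the edges of a bipartite multigraph of maximum degree $q$ can be given $q$ labels so that adjacent edges have different labels.

1. Divide the shared tokens into $q$ bags of size $q$, and do the same for the row tokens. View each token as an edge joining its bag to its colour. Since $\beta_\ell\le t\le q$, the edges can be labelled by the rows of $J$. Each row receives one token from each bag, hence $q$ shared tokens and $q$ row tokens, all of distinct colours.
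2. Now bag the shared tokens by their row, and divide the column tokens into $q$ bags of size $q$. Since $\alpha_\ell\le q$, these edges can be labelled by the columns of $J$. Each column receives one shared token from each row and $q$ column tokens, all of distinct colours.

The shared tokens thus fill $J\times J$. The other tokens fill the $q$ remaining positions of each row and column. This gives (a)–(c). ∎

### A.3 PROOF OF LEMMA 2

We work over $\mathbb C$, which implies the real statement. We have

$$T=\mathbb C^d\otimes\mathcal A+\bigoplus_cL_c\otimes\mathbb C^n .$$

View the annihilator of $T$ as a space of linear maps $\Omega:\mathbb C^{2kn}\to(\mathbb C^d)^*$. Their common kernel is $\{a:\mathbb C^d\otimes a\subset T\}$. It contains $\mathcal A$, which generically has dimension $k^2$. Its dimension is upper semicontinuous on the set where the derivative of $\Phi$ is injective. It therefore suffices to show that it equals $\mathcal A$ at the block-structured $a_u$ of Section A.2, with generic $V$ and generic coefficient vectors.

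At such a point the annihilator splits by block. Fix a block, and let $\Lambda$ be its coordinate space modulo its vectors $a_u$. For any type $u$ of the grid, let $\Lambda_u\subset\Lambda$ be spanned by the images of the block's coordinates $(c,z)$ with $u\in c$. The block's annihilator consists of the maps $\Omega:\Lambda\to(\mathbb C^d)^*$ satisfying

$$\Omega(\Lambda_u)\perp v_u\qquad\text{for all }u. \tag{7}$$

We must show that some solution of (7) is injective.

For even $k$, we have $\Lambda=\mathbb C^t$. Here $\Lambda_u=\Lambda$ on row $i$, and $\Lambda_u=\langle g_j\rangle$ on the rest of column $j\in J$.

For odd $k$, we have $\Lambda=(\mathbb C^t\oplus\mathbb C^t)/\langle(g_*,h_*)\rangle$, of dimension $s$. The images $\Lambda^1,\Lambda^2$ of the two summands meet in $\langle g_*\rangle$. The nonzero spaces $\Lambda_u$ are as follows.

| Types | Number | $\Lambda_u$ |
|---|---|---|
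| $(i,i)$ | $1$ | $\Lambda$ |
| Rest of row $i$ | $2q$ | $\Lambda^1$ |
| Rest of column $i$ | $2q$ | $\Lambda^2$ |
| $(j',j)\in J\times J$ | $q^2$ | $\langle g_j,h_{j'}\rangle$ |
| Other types in rows or columns of $J$ | $2q^2$ | $\langle h_j\rangle$ or $\langle g_j\rangle$ |

The solution space of (7) has dimension at least $d\dim\Lambda-\sum_u\dim\Lambda_u$. This equals $\Delta/2$ for even $k$ and $\Delta$ for odd $k$, so it is positive.

Let $G$ be the space of the block's coefficient vectors. Over the dense open set of coefficients and unnormalized $V$ where the solution space has minimal dimension, the solutions form a vector bundle $\mathcal I$. It is irreducible, and

$$\dim\mathcal I\ge\dim G+dk^2+d\dim\Lambda-\sum_u\dim\Lambda_u .$$

Let $\Gamma=\ker\Omega$. On a dense open subset of $\mathcal I$, we have $\Omega\ne0$, and the numbers $\gamma=\dim\Gamma$ and $\gamma_u=\dim(\Gamma\cap\Lambda_u)$ are constant. Suppose that $\gamma\ge1$.

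Let $\tau\le\gamma(\dim\Lambda-\gamma)$ bound the dimension of the family of kernels that occur for fixed coefficients. Choosing the coefficients, then $\Gamma$, then $\Omega$, and finally $V$ gives

$$\dim\mathcal I\le\dim G+\tau+d(\dim\Lambda-\gamma)+dk^2-\sum_u(\dim\Lambda_u-\gamma_u).$$

Comparing the two bounds yields

$$d\gamma\le\tau+\sum_u\gamma_u. \tag{8}$$

Permuting the columns of $J$, together with the $g_j$, preserves $\mathcal I$. For odd $k$, so do the analogous row permutations and transposition. Hence, if one $g_j$ or $h_j$ with $j\in J$ lay in the generic kernel, all would. They span $\Lambda$ because $q\ge t$, so this would force $\Omega=0$. Thus none lies in $\Gamma$.

For even $k$, inequality (8) now gives $D\le t-\gamma$, a contradiction.

For odd $k$, symmetry shows that $\gamma_u$ has a common value $\varepsilon\in\{0,1\}$ on $J\times J$. Put $\gamma_1=\dim(\Gamma\cap\Lambda^1)$ and $\gamma_2=\dim(\Gamma\cap\Lambda^2)$. Then (8) becomes

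$$D\gamma\le\tau+2q(\gamma_1+\gamma_2-\gamma)+q^2\varepsilon. \tag{9}$$

There are three cases.

1. *$\varepsilon=0$ and $g_*\notin\Gamma$.* Then $\gamma_1+\gamma_2\le\gamma$. Inequality (9) gives $D\le s-\gamma$, which is false.
2. *$\varepsilon=0$ and $g_*\in\Gamma$.* Then $\gamma_1+\gamma_2\le\gamma+1$, and we may take $\tau=(\gamma-1)(s-\gamma)\le(\gamma-1)D$. Inequality (9) gives $D\le2q$, which is false.
3. *$\varepsilon=1$.* All $\Omega g_j$ and $\Omega h_j$ are proportional, so $\Omega$ has rank one. Thus $\gamma=s-1$ and $\gamma_1=\gamma_2=t-1$, and (9) gives $(s-1)(D-1)\le q^2$. But $3\le s<2q$ implies
$$(s-1)(D-1)\ge\tfrac23(sD-s)\ge\tfrac23(4q^2+2q-s)>q^2.$$

Hence $\gamma=0$. ∎

### A.4 PROOF OF THEOREM 1

Finiteness for $\Delta\ge0$ follows from Lemma 1 and (S). Section A.1 gives uniqueness at the two ends. In the remaining cases with $\Delta>0$, statement (S) shows that any competitor has the same $T$. Hence $\mathbb R^d\otimes\mathcal A'\subset T$. Lemma 2 gives $\mathcal A'\subset\mathcal A$, and the claim of Section A.1 gives $\theta'=\theta$.

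For (i), we must show that each individual target varies. Drop the normalization of the $v_u$. For $u\in c$, the probability of type $u$ and cell $c$ is then

$$F_{u,c}=(\mathbf 1^\top v_u)(\mathbf 1^\top a_{u,c}).$$

Consider the set on which the derivative of $\Phi$ has maximal rank. Either the derivative of $F_{u,c}$ vanishes on its kernel throughout this set, or generically it does not.

Suppose the former. The map $\Phi$ is equivariant under invertible linear changes of the $W$ and $Z$ coordinates. The same vanishing therefore holds for $(\phi^\top v_u)(\psi^\top a_{u,c})$ for all nonzero $\phi,\psi$, and hence for the matrix $v_ua_{u,c}^\top$.

Row permutations, column permutations and transposition act transitively on the pairs $u\in c$. Thus every kernel vector satisfies $\xi_ua_{u,c}^\top+v_u\dot a_{u,c}^\top=0$ for all such pairs. At a generic normalized point, the condition $\mathbf 1^\top\xi_u=0$ then forces $\dot a=0$ and $\xi=0$. This contradicts Lemma 1.

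So generically $F_{u,c}$ has nonzero derivative along the fibre of $\Phi$. The constant rank theorem gives a curve of positive parameters along which $M$ is fixed and $F_{u,c}$ varies. Since $M$ fixes $p(x,y)$, the probability $p(u\mid x,y)$ ranges over an interval. ∎

### A.5 PROOF OF LEMMA 3

Merging values of $W$ preserves the conditions and genericity, so assume $d=k$. Parametrize the model by $p(z)$, $\mu_u=p(u)v_u$ and $\pi_u(z)=p(x_1\mid u,z)$. Generically, any $k$ of the $\mu_u$ are independent.

For a competitor $p'$, put $\lambda_i=p'(y_i)/p(y_i)$. Since $Z$ and $W$ are independent under $p'$, the $k\times n$ matrix with columns

$$\frac{p'(\,\cdot\,,z)}{p(z)}=\sum_{i,j}\mu_{ij}\{\lambda_i+(\lambda_j-\lambda_i)\pi_{ij}(z)\} \tag{10}$$

has rank one.

If $\lambda$ is nonconstant, at least $2(k-1)\ge k$ types have $\lambda_i\ne\lambda_j$. For fixed $\mu$ and $\lambda$, the matrix (10) is then a surjective affine function of $\pi$. The condition that its rank be at most one has codimension $(k-1)(n-1)>k-1$.

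Up to scale, $\lambda$ has only $k-1$ degrees of freedom. Thus generic $\pi$ admits no nonconstant $\lambda$, and $p'(y)=p(y)$. ∎

### A.6 PROOF OF THEOREM 2

Let $Q_c(z)=(p(x,y,w\mid z))_w$ for $c=(x,y)$.

**Part (i).** If $d<k$, then generically each column $j$ has a relation $\sum_i\kappa_iv_{ij}=0$ with all $\kappa_i\ne0$. Necessarily $\sum_i\kappa_i=0$. Add $\epsilon\kappa_i$ to $p((i,j),x_1\mid z)$ for every $z$. For small $\epsilon$, this preserves the conditions and the observed distribution, and changes every $p(u)$ in the column.

Now let $d\ge k$. The map $(\mu,\pi)\mapsto Q$ has a domain of dimension $k^2(d+n)$. Since $\sum_cQ_c(z)$ does not depend on $z$, its image lies in a space of dimension $d\{(2k-1)n+1\}$. The stated inequality therefore makes the kernel of its derivative nonzero.

We argue as in Section A.4. Suppose that some $p(u)=\mathbf 1^\top\mu_u$ is stationary along this kernel at all points of maximal rank. By linear changes of the $W$ coordinates and by row and column permutations, every $\mu_u$ is then stationary. Independence within each cell makes every $\pi_u$ stationary too, a contradiction. The constant rank theorem completes the proof.

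**Part (ii).** Merge values of $W$ so that $d=k$. By Lemma 3, $M$ and $Q$ are determined. Label the instrument values $z_0,\dots,z_{n-1}$, and put $b_u(l)=p(u)\{\pi_u(z_l)-\pi_u(z_0)\}$. Then

$$Q_c(z_l)-Q_c(z_0)=\pm\sum_{u\in c}b_u(l)\,v_u, \tag{11}$$

with a plus sign for columns and a minus sign for rows. The pairs $(V,b)$ arising from the model fill an open set.

We show that the map from $(V,b(1),\dots,b(k))$ to these sums has an injective derivative somewhere. Take $b_{ij}(l)=1$ if $j-i\equiv l\pmod k$, and zero otherwise. For $l=k$, a kernel vector $(\xi,\dot b)$ satisfies

$$\xi_{ii}+\sum_j\dot b_{ij}(k)v_{ij}=0,\qquad \xi_{ii}+\sum_j\dot b_{ji}(k)v_{ji}=0 .$$

Subtraction gives

$$\sum_{j\ne i}\dot b_{ij}(k)v_{ij}=\sum_{j\ne i}\dot b_{ji}(k)v_{ji}\qquad\text{for every }i.$$

When $v_{ij}$ is the $j$th unit vector, this forces $\dot b_{ij}(k)=0$ for all $j\ne i$. It therefore does so for generic $V$. The normalization $\mathbf 1^\top\xi_{ii}=0$ then gives $\dot b_{ii}(k)=0$ and $\xi_{ii}=0$. Shifting the columns handles the other $l$, so the kernel is zero.

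By (S), there are generically finitely many candidates $V'$. Generically each $M_c$ has rank $k$, so the vectors $v'_u$ within a cell are independent. Each candidate thus determines all the $a'_{u,c}$.

**Part (iii).** Define

$$S(V)=\Big\{\Big(\sum_{u\in c}\beta_uv_u\Big)_c:\ \beta\in\mathbb R^{k^2}\Big\}.$$

For generic $V$, independence within cells gives $\dim S(V)=k^2$. If $S(V)\subset S(V')$, the two spaces are therefore equal.

In that case $S(V)$ contains the vector equal to $v'_u$ in the two cells of $u$ and zero elsewhere. Every other type lies in a cell not containing $u$, so its coefficient in this vector vanishes. Hence $v'_u$ is a multiple of $v_u$ for every $u$, and $V'=V$.

Now fix generic $V,b(1),\dots,b(k)$. Each of the finitely many candidates $V'\ne V$ is compatible with (11) for $l=k+1$ only when $b(k+1)$ lies in a proper subspace. A generic $b(k+1)$ excludes them all. Thus $V$, and hence $p(u,x,z)$, is identified.

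**The final assertion.** Use Table 2, with coordinates $v_u=(1,p(w_1\mid u))^\top$. Put

$$P_{ij}=400(-1)^{i+j}v_{ij}\,(b_{ij}(1),b_{ij}(2)).$$

For all four types, the matrices of the two populations satisfy

$$P^{\mathrm B}_u=P^{\mathrm A}_u+E,\qquad E=\begin{pmatrix}0&10\\2&5\end{pmatrix}.$$

Regard the four equations $\det(P_u+E)=0$ as equations in $E$. Their Jacobian consists of the cofactor matrices of the $P_u^{\mathrm B}$, so it is invertible if the $P_u^{\mathrm B}$ are linearly independent. Up to sign, these matrices have entries

$$(10,20,3,6),\quad(-10,5,-8,4),\quad(10,-20,7,-14),\quad(10,15,4,6),$$

and the determinant of these four vectors is $-2000$.

By the implicit function theorem, every population near A has a nearby solution $E$. Factoring $P_u+E$ gives $(V',b')$ near those of B. The sums (11) agree, because each cell contains one type of each sign. Solving $Q_c(z_0)=\sum_{u\in c}p'(u,x\mid z_0)v'_u$ and keeping the same $p(z)$ completes a positive population near B with the same observed distribution. Its PN, PS and PNS differ from the true ones by continuity. ∎

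### A.7 PROOF OF PROPOSITION 1

Every $\vartheta$ corresponds to a distribution satisfying Condition 2 with uniform $p(y)$. By Theorem 1, the population version of (3) has a unique minimizer. Compactness and uniform convergence of the criterion give consistency.

The true $\vartheta$ is interior. By Lemma 1, the Jacobian $H$ of the fitted probabilities has full column rank, since rescaling cells preserves injectivity. The population Hessian $2H^\top H$ is therefore invertible.

By the implicit function theorem and consistency, $\widehat\vartheta$ equals a smooth function of the sample proportions with probability tending to one. The multinomial central limit theorem and the delta method give the result. ∎
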